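# RELATIVE ERROR BOUNDS FOR WEIGHTED GOLUB-KAHAN-LANCZOS BIDIAGONALIZATION IN FLOATING-POINT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Xu proved convergence bounds for the weighted Golub-Kahan-Lanczos algorithm in exact arithmetic. We extend them to floating-point arithmetic without reorthogonalization, with a rounding term that is relative to the eigenvalue being approximated. Let $K$ and $M$ be the $n\times n$ positive definite weights, $\mathbf u$ the unit roundoff, and $\varepsilon$ a fixed multiple of $n^{3/2}\mathbf u\max\{\kappa_2(K),\kappa_2(M)\}$. Let $\lambda^2$ be a simple eigenvalue of $MK$, and suppose that $k^2\varepsilon$ is small compared with its relative gap times the cosine of the initial angle. Then the Ritz value bounds hold after $k$ steps with slightly perturbed data and an extra term $O(k^2\varepsilon)\lambda^2$. If $k^4\varepsilon$ is small in the same sense, the extra term in the upper bounds for the two extreme eigenvalues is $O(k\varepsilon)\lambda^2$, and this order is attained in the underlying error model. Bounds for Ritz vectors and for the linear response problem are also given.

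**Key words.** weighted Golub-Kahan-Lanczos algorithm, rounding error, relative accuracy, Ritz value, Ritz vector, linear response eigenvalue problem

**AMS subject classifications.** 65F15, 65G50, 15A18

## 1. Introduction

The weighted Golub-Kahan-Lanczos (wGKL) algorithm of Zhong and Xu [17] reduces two symmetric positive definite matrices $K$ and $M$ to a $k\times k$ bidiagonal matrix $B_k$. The squares of its singular values $\sigma_1\ge\dots\ge\sigma_k$ approximate the eigenvalues $\lambda_1^2\ge\dots\ge\lambda_n^2$ of $MK$. Their main result [17, Theorem 3.2] bounds the errors of the Ritz values and vectors by Chebyshev polynomials, following Saad [14]. Related methods are analyzed in [15, 16], and the sharpness of such estimates is studied in [9, 18].

These bounds assume exact arithmetic. Their proofs use orthogonality of the basis, which rounding errors can destroy completely. The effect of the weighted norms on stability is left open in [17, Section 6].

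For the standard Lanczos algorithm, the rounding error theory is due to Paige [10, 11, 13] and Greenbaum [5]. Convergence estimates for computed Ritz values were given by Druskin and Knizhnerman [3, 7]. The closest earlier work is that of Chen [1]. By iterating a construction of Paige [12], he shows that a computed run is an exact run for a perturbed direct sum of copies of the matrix. Knyazev [8] gives an explicit bound of order $k^4$ times the local error for this perturbation, together with residual bounds for Ritz vectors.

To our knowledge, all these results measure errors against the norm of the matrix. Applied to wGKL, viewed as a Lanczos process with eigenvalues $\pm\lambda_j$, they leave a factor $\lambda_1/\lambda_j$ in the relative error of $\lambda_j$. This factor can be as large as
$$\kappa=\max\{\kappa_2(K),\kappa_2(M)\}.$$
It is largest for the small eigenvalues, which are the ones wanted in the linear response problem.

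We prove floating-point convergence bounds in which the rounding term for the Ritz values does not contain this factor. For example, let $\varepsilon$ be a suitable constant times $n^{3/2}\mathbf u\kappa$. Suppose that $\lambda_n$ is simple and that $k^4\varepsilon$ is small compared with its relative gap times the cosine of the initial angle. Then
$$\sigma_k^2-\lambda_n^2\le2(\lambda_1^2-\lambda_n^2)\left(\frac{\tau_n}{C_{k-1}(1+2\tilde\gamma_n)}\right)^2+O(k\varepsilon)\lambda_n^2 ,$$
where $\tau_n$ and $\tilde\gamma_n$ are perturbed versions of the tangent and the gap ratio used in [17]. The proof uses the stacked vectors of [1]. The new ingredient is a splitting of the mixed Gram matrix of the two computed bases, which gives triangular matrices that $B_k$ intertwines *exactly*. This makes the backward error multiplicative in $K$ and in $M$ separately.

Section 2 analyzes the algorithm, and Section 3 contains the convergence theorems. Section 4 gives two examples on sharpness, and Section 5 lists the remaining questions.

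We assume $n\ge2$ and work with real matrices. The symbol $\|\cdot\|$ denotes the 2-norm, $\|x\|_K=(x^TKx)^{1/2}$, and $\theta_K$ is the acute angle in the corresponding inner product. The Chebyshev polynomial of the first kind of degree $m$ is $C_m$, and $e_j$ is a coordinate vector. For symmetric $S$ we put $|S|=(S^2)^{1/2}$. A quantity is $O(t)$ if its norm is at most an *absolute* constant times $t$, and "sufficiently small" means smaller than an absolute constant. The constants $c_0,c_1,c_2\ge1$ are absolute as well.

## 2. The wGKL algorithm in floating-point arithmetic

We treat the upper bidiagonal version [17, Algorithm 1]. The lower bidiagonal version follows by exchanging $K$ and $M$.

**ALGORITHM 1** (wGKL$_u$). Given a $K$-normalized vector $y_1$, put $\beta_0=1$, $x_0=0$, $g_1=Ky_1$. For $j=1,2,\dots$, compute
$$\begin{aligned}
s_j&=g_j/\beta_{j-1}-\beta_{j-1}x_{j-1},& f_j&=Ms_j,& \alpha_j&=(s_j^Tf_j)^{1/2},& x_j&=s_j/\alpha_j,\\
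t_{j+1}&=f_j/\alpha_j-\alpha_jy_j,& g_{j+1}&=Kt_{j+1},& \beta_j&=(t_{j+1}^Tg_{j+1})^{1/2},& y_{j+1}&=t_{j+1}/\beta_j.
\end{aligned}$$

From now on these symbols denote computed quantities. Let $X_k=[x_1,\dots,x_k]$ and $Y_k=[y_1,\dots,y_k]$, and let $B_k$ have diagonal $\alpha_1,\dots,\alpha_k$ and superdiagonal $\beta_1,\dots,\beta_{k-1}$. We use the standard model [6], in which each operation has relative error at most $\mathbf u$ and there is no underflow or overflow.

**DEFINITION 2.1.** Let $\varepsilon>0$. The triple $(X_k,Y_k,B_k)$ is an *$\varepsilon$-run of length $k$* if all $\alpha_j,\beta_j$ in $B_k$ are positive and
$$K(y_j+d_j)=\alpha_jx_j+\beta_{j-1}x_{j-1}\quad(j\le k),\qquad M(x_j+h_j)=\alpha_jy_j+\beta_jy_{j+1}\quad(j<k),\tag{2.1}$$
where $\|d_j\|_K$, $\|h_j\|_M$, $|\,\|y_j\|_K-1|$, and $|\,\|x_j\|_M-1|$ are at most $\varepsilon$.

No orthogonality is required in this definition.

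**LEMMA 2.2.** *There is a constant $c_0$ with the following property. Let $\varepsilon=c_0n^{3/2}\mathbf u\kappa$, let $k\varepsilon$ be sufficiently small, and let $|\,\|y_1\|_K-1|\le\varepsilon$. If Algorithm 1 reaches $x_k$ without breakdown, then it produces an $\varepsilon$-run of length $k$.*

*Proof.* Put $e=n^{3/2}\mathbf u$. The usual bounds for products [6, Chapter 3] show that the computed value of $s_j^Tf_j$ is
$$s_j^TMs_j+O(e\|M\|\|s_j\|^2)=(1+O(e\kappa))\|s_j\|_M^2 .$$
Since $\alpha_jx_j=s_j+O(\mathbf u\|s_j\|)$, we get $\|x_j\|_M=1+O(e\kappa)$. Likewise $\|y_{j+1}\|_K=1+O(e\kappa)$.

Next, $g_j/\beta_{j-1}=Ky_j+O(e\|K\|\|y_j\|)$. Therefore
$$Kd_j:=\alpha_jx_j+\beta_{j-1}x_{j-1}-Ky_j=O\big(e\|K\|\|y_j\|+\mathbf u\beta_{j-1}\|x_{j-1}\|\big).$$
We have $\|d_j\|_K\le\|K^{-1}\|^{1/2}\|Kd_j\|$, $\|y_j\|\le2\|K^{-1}\|^{1/2}$, $\|x_{j-1}\|\le2\|M^{-1}\|^{1/2}$, and $\lambda_1^2\le\|K\|\|M\|$. Hence $\|d_j\|_K=O(e\kappa)$ if $j=1$ or $\beta_{j-1}\le2\lambda_1$. In the same way, $\|h_j\|_M=O(e\kappa)$ if $\alpha_j\le2\lambda_1$. These estimates determine $c_0$.

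It remains to bound the coefficients by $2\lambda_1$, which we do by telescoping as in [10]. Put
$$\mathbf w_{2j-1}=\begin{bmatrix}y_j\\0\end{bmatrix},\quad \mathbf w_{2j}=\begin{bmatrix}0\\x_j\end{bmatrix},\quad \nu_0=0,\quad\nu_{2j-1}=\alpha_j,\quad\nu_{2j}=\beta_j,\quad \mathbf H=\begin{bmatrix}0&M\\K&0\end{bmatrix}.$$
In the inner product defined by $\operatorname{diag}(K,M)$, the matrix $\mathbf H$ is self-adjoint with norm $\lambda_1$. Assume $\nu_1,\dots,\nu_{i-1}\le2\lambda_1$. Then, in this norm,
$$\mathbf H(\mathbf w_l+O(\varepsilon))=\nu_{l-1}\mathbf w_{l-1}+\nu_l\mathbf w_{l+1},\qquad l\le i,$$
and so $\nu_i\le4\lambda_1$. Take the inner product with $\nu_l\mathbf w_{l+1}-\nu_{l-1}\mathbf w_{l-1}$ and sum over $l$. This gives
$$\nu_i\big(\nu_i-(\mathbf w_{i+1},\mathbf H\mathbf w_i)\big)=O(i\varepsilon)\lambda_1^2 .$$
Since $|(\mathbf w_{i+1},\mathbf H\mathbf w_i)|\le(1+\varepsilon)^2\lambda_1$ and $k\varepsilon$ is small, $\nu_i\le2\lambda_1$. ∎

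For $V\in\mathbb R^{n\times k}$ and invertible $P\in\mathbb R^{k\times k}$, put $S_P=I-P^{-1}$. Let $\langle V,P\rangle$ be the infinite block column with blocks $VP^{-1}S_P^m$, $m=0,1,\dots$. Direct expansion gives
$$P'^{-T}(P'^T+P-I)P^{-1}=I-S_{P'}^TS_P .\tag{2.2}$$
If the powers of $S_P$ and $S_{P'}$ tend to zero, a telescoping sum then shows that
$$V'^TV=P'^T+P-I\quad\Longrightarrow\quad\langle V',P'\rangle^T\langle V,P\rangle=I.\tag{2.3}$$
The first assertion of the next lemma is from [1, 12].

**LEMMA 2.3.** *Let $V_0\in\mathbb R^{n\times k}$ have unit columns, and let $P_0$ be the upper triangular part of $V_0^TV_0$, including the diagonal. Then $\langle V_0,P_0\rangle$ has orthonormal columns.*

*Suppose that $V=V_0+O(\sqrt k\varepsilon)$, $P=P_0+O(k\varepsilon)$, and $k^2\varepsilon$ is sufficiently small. Then $P$ is invertible, $S_P$ has spectral radius less than one, and*
$$\langle V,P\rangle=\langle V_0,P_0\rangle+O(k^2\varepsilon),\qquad VP^{-1}=V_0P_0^{-1}+O(k\varepsilon).$$

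*Proof.* The matrix $S_0=S_{P_0}$ is strictly upper triangular, so (2.3) gives the first assertion. By (2.2), $\|S_0\|\le1$ and $\|V_0P_0^{-1}\|\le1$. In particular, $\|P_0^{-1}\|\le2$. For complex $|z|\le1$, let
$$W_0(z)=(zI+(1-z)P_0)^{-1}=\sum_{m<k}z^mP_0^{-1}S_0^m .$$
Then $\|W_0(z)\|\le2k$. The first assertion and the Cauchy-Schwarz inequality give $\|V_0W_0(z)\|\le\sqrt k$. By Parseval's identity, the root mean square of $\|W_0(z)w\|$ on $|z|=1$ is at most $2\sqrt k\|w\|$.

Since $\|(1-z)W_0(z)(P-P_0)\|=O(k^2\varepsilon)\le1/2$, the inverse
$$W(z)=(zI+(1-z)P)^{-1}=\big(I+(1-z)W_0(z)(P-P_0)\big)^{-1}W_0(z)$$
exists for $|z|\le1$, and $\|W(z)w\|\le2\|W_0(z)w\|$. As $W(z)=P^{-1}(I-zS_P)^{-1}$, the claim on the spectral radius follows, and the blocks of $\langle V,P\rangle$ are the Taylor coefficients of $VW$. Finally,
$$VW-V_0W_0=\big[V-V_0-(1-z)V_0W_0(P-P_0)\big]W .$$
The bracket is $O(k^{3/2}\varepsilon)$ on $|z|=1$ and $O(k\varepsilon)$ at $z=0$. Parseval's identity and evaluation at $z=0$ give the two estimates. ∎

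Write $K=LL^T$, $M=RR^T$, and $A=R^TL$. The singular values of $A$ are $\lambda_1,\dots,\lambda_n$. Let $J$ consist of the first $k-1$ columns of $I_k$.

**THEOREM 2.4.** *Consider an $\varepsilon$-run of length $k$ with $k^2\varepsilon$ sufficiently small. There are an integer $N$, symmetric matrices $E,G=O(k^2\varepsilon)$ of order $Nn$, and $\mathcal X,\mathcal Y\in\mathbb R^{Nn\times k}$ with the following properties, where $\mathcal A=I_N\otimes A$.*

*(a) We have $\mathcal Ye_1=e_1\otimes L^Ty_1$ and*
$$\mathcal A(I+E)\mathcal Y=\mathcal XB_k,\quad \mathcal A^T(I+G)\mathcal XJ=\mathcal YB_k^TJ,\quad \mathcal Y^T(I+E)\mathcal Y=\mathcal X^T(I+G)\mathcal X=I .$$

*(b) The first $n$ rows of $E\mathcal Y$ and of $G\mathcal X$ form matrices of norm $O(k\varepsilon)$.*

*(c) For all $\xi\in\mathbb R^n$ and $w\in\mathbb R^k$,*
$$\|\xi-Y_kw\|_K\le\sqrt k\,\big(\|e_1\otimes L^T\xi-\mathcal Yw\|+O(k^2\varepsilon)\|w\|\big).$$
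*The factor $\sqrt k$ can be omitted if $y_1,\dots,y_k$ are $K$-orthogonal.*

By (a), the computed $B_k$ is the exact output of Algorithm 1 for the initial vector $e_1\otimes y_1$ and the positive definite pair
$$(I_N\otimes L)(I+E)(I_N\otimes L)^T,\qquad (I_N\otimes R)(I+G)(I_N\otimes R)^T .$$

*Proof.* Put $B=B_k$, $V=L^TY_k$, and $U=R^TX_k$. Let $\bar V$ and $\bar U$ have columns $L^T(y_j+d_j)$ and $R^T(x_j+h_j)$, with $h_k=0$. Then (2.1) reads
$$A\bar V=UB,\qquad A^T\bar UJ=VB^TJ .\tag{2.4}$$
Hence the mixed Gram matrix $C=Y_k^TX_k=V^TA^{-1}U$ satisfies
$$CB=V^T\bar V,\qquad J^TBC=J^T\bar U^TU .\tag{2.5}$$
Write $C=Z+Z'^T$ with $Z$ upper triangular and $Z'$ strictly upper triangular. Define
$$P=ZB,\qquad Q=BZ,\qquad P'=I+\bar V^TV-P^T,\qquad Q'=I+U^T\bar U-Q^T .$$
By (2.5), $P'=I+B^TZ'$ and $Q'J=(I+Z'B^T)J$. Thus $Q'$ is upper triangular. If $Q''$ is its leading block of order $k-1$, we have the exact relations
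$$BP=QB,\qquad Q'J=JQ'',\qquad P'B^TJ=B^TJQ'',\qquad P'e_1=e_1 .\tag{2.6}$$

Let $V_0,U_0$ be obtained by normalizing the columns of $V,U$, and let $P_0,Q_0$ be the upper triangular parts of $V_0^TV_0$ and $U_0^TU_0$. The matrices $CB-P=Z'^TB$ and $BC-Q=BZ'^T$ are lower triangular. So (2.5) shows that the entries of $P-P_0$ and $Q-Q_0$ above the diagonal are $O(\varepsilon)$.

On the diagonal, $P_{jj}=Q_{jj}=\alpha_jC_{jj}$. With $\vartheta_0=0$ and $\vartheta_j=\beta_jC_{j+1,j}$, (2.5) gives
$$P_{jj}+\vartheta_{j-1}=1+O(\varepsilon)\quad(j\le k),\qquad P_{jj}+\vartheta_j=1+O(\varepsilon)\quad(j<k).$$
Hence $\vartheta_j=O(j\varepsilon)$ and $P_{jj}=1+O(j\varepsilon)$. Together with the definitions of $P'$ and $Q'$, this yields
$$P,\,P'=P_0+O(k\varepsilon),\qquad Q,\,Q'=Q_0+O(k\varepsilon).$$

Lemma 2.3 therefore applies to
$$\mathcal Y=\langle V,P'\rangle,\quad\bar{\mathcal Y}=\langle\bar V,P\rangle,\quad\mathcal X=\langle U,Q\rangle,\quad\bar{\mathcal X}=\langle\bar U,Q'\rangle .$$
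For $f(x)=x^{-1}(1-x^{-1})^m$, the relations (2.4) and (2.6) give
$$A\bar Vf(P)=Uf(Q)B,\qquad A^T\bar Uf(Q')J=VB^TJf(Q'')=Vf(P')B^TJ .$$
Let $\mathcal A$ act as $A$ on each block. Using also (2.3), we obtain
$$\mathcal A\bar{\mathcal Y}=\mathcal XB,\quad\mathcal A^T\bar{\mathcal X}J=\mathcal YB^TJ,\quad\mathcal Y^T\bar{\mathcal Y}=\bar{\mathcal X}^T\mathcal X=I,\quad \mathcal Ye_1=e_1\otimes L^Ty_1.\tag{2.7}$$

Finitely many blocks suffice. Indeed, each position within a block of one of the four block columns defines a sequence in $\ell^2$. Expand these $4nk$ sequences in a finite orthonormal system whose first member is $(1,0,0,\dots)$. This preserves all inner products, the leading blocks, and (2.7).

By Lemma 2.3, $F=\bar{\mathcal Y}-\mathcal Y$ is $O(k^2\varepsilon)$, its leading block is $O(k\varepsilon)$, and the pseudoinverse $\mathcal Y^+$ is a left inverse of norm at most 2. The matrix $\mathcal Y^TF=I-\mathcal Y^T\mathcal Y$ is symmetric. So the standard symmetric correction
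$$E=F\mathcal Y^++(F\mathcal Y^+)^T-(\mathcal Y^+)^T(\mathcal Y^TF)\mathcal Y^+$$
satisfies $E\mathcal Y=F$ and $E=O(k^2\varepsilon)$. Define $G$ in the same way, with $G\mathcal X=\bar{\mathcal X}-\mathcal X$. Then (a) and (b) follow.

For (c), which uses the summation of blocks as in [8], put $S_0=S_{P_0}$ and $q=L^T\xi-V_0P_0^{-1}w$. Then
$$L^T\xi-V_0w=q-V_0S_0w,\qquad\|e_1\otimes L^T\xi-\langle V_0,P_0\rangle w\|^2=\|q\|^2+\|S_0w\|^2 .$$
The last entry of $S_0w$ is zero, so $\|V_0S_0w\|\le\sqrt{k-1}\,\|S_0w\|$. Now apply the Cauchy-Schwarz inequality and Lemma 2.3. In the $K$-orthogonal case, $S_0=0$. ∎

## 3. Convergence for eigenvalue problems

### 3.1. The matrices $MK$ and $KM$

Consider an $\varepsilon$-run of length $k$. Let $B_k\psi_i=\sigma_i\phi_i$, $i=1,\dots,k$, be the exact SVD of the computed matrix. Its singular values can be evaluated to high relative accuracy [2]. Put
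$$\omega=c_1k^2\varepsilon,\qquad\mathcal I_l=[a_l,b_l]=[(1-\omega)\lambda_l^2,\,(1+\omega)\lambda_l^2].$$
We take $c_1$ so large that, when $\omega\le1$, Theorem 2.4 applies to runs of length $k$ and $k+1$ and gives $\|E\|,\|G\|\le\omega/3$.

Let $\lambda_j^2$ be a simple eigenvalue, with $MK\xi_j=\lambda_j^2\xi_j$, $\|\xi_j\|_K=1$, and $\xi_j^TKy_1>0$. The corresponding $M$-normalized left eigenvector is $\eta_j=K\xi_j/\lambda_j$. The initial angle and the relative gap are
$$\theta_j=\theta_K(y_1,\xi_j),\qquad\rho_j=\min_{l\ne j}\frac{|\lambda_l^2-\lambda_j^2|}{\lambda_l^2+\lambda_j^2}.$$
If $\omega\le\rho_j/2$ and $x\in\mathcal I_l$ with $l\ne j$, then
$$\operatorname{dist}(x,\mathcal I_j)\ge\frac{\rho_j}2(\lambda_l^2+\lambda_j^2),\qquad|x-\lambda_j^2|\ge\frac{\rho_j}3(x+\lambda_j^2),\qquad|\sqrt x-\lambda_j|\ge\frac{\rho_j\lambda_j}4 .\tag{3.1}$$
The first inequality follows from the definitions, and each of the others follows from its predecessor.

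With the matrices of Theorem 2.4, define
$$D=(I+E)^{1/2},\quad\Omega=D\mathcal A^T(I+G)\mathcal AD,\quad\tilde V=D\mathcal Y,\quad\tilde v_1=\tilde Ve_1,\quad T=B_k^TB_k .$$
Theorem 2.4(a) gives $\Omega\tilde VJ=\tilde VTJ$. Since $T$ is tridiagonal, we get
$$\tilde V^T\tilde V=I,\qquad\tilde V^T\Omega\tilde V=T,\qquad\tilde Vp(T)e_1=p(\Omega)\tilde v_1\quad(\deg p<k).\tag{3.2}$$
The unit vectors $\hat\xi=e_1\otimes L^T\xi_j$ and $\hat\eta=e_1\otimes R^T\eta_j$ satisfy $\mathcal A\hat\xi=\lambda_j\hat\eta$ and $\mathcal A^T\hat\eta=\lambda_j\hat\xi$. Let $\Pi$ be the spectral projector of $\Omega$ for $\mathcal I_j$. The next result is an instance of multiplicative perturbation theory; cf. [4].

**PROPOSITION 3.1.** *If $\omega\le1$, the eigenvalues of $\Omega$ lie in $\bigcup_l\mathcal I_l$, and all $\sigma_i^2$ lie in $[a_n,b_1]$. There is a constant $c_2$ such that, if $\omega\le\rho_j/2$,*
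$$\|\Pi\tilde v_1-\cos\theta_j\,\hat\xi\|\le c_2\omega/\rho_j,\qquad\|(I-\Pi)\tilde v_1\|\le\sin\theta_j+c_2\omega/\rho_j .$$

*Proof.* By the minimax principle, the ratios of the ordered eigenvalues of $\Omega$ and $\mathcal A^T\mathcal A$ lie between $(1-\omega/3)^2$ and $(1+\omega/3)^2$. With (3.2), this proves the first statement. If $\omega\le\rho_j/2$, it also shows that $\Pi$ has the same rank as the spectral projector $\Pi_0$ of $\mathcal A^T\mathcal A$ for $\lambda_j^2$.

For a unit vector $v$ in the range of $\Pi_0$, put
$$x=\begin{bmatrix}v\\\mathcal Av/\lambda_j\end{bmatrix},\qquad\mathcal H=\begin{bmatrix}0&\mathcal A^T\\\mathcal A&0\end{bmatrix},\qquad\mathcal D=\operatorname{diag}\big(D,(I+G)^{1/2}\big).$$
Then
$$(\mathcal{DHD}-\lambda_jI)\mathcal D^{-1}x=\lambda_j(\mathcal D-\mathcal D^{-1})x=O(\omega\lambda_j).$$
The eigenvalues of $\mathcal{DHD}$ are the positive and negative square roots of those of $\Omega$. By (3.1), $x$ is within $O(\omega/\rho_j)$ of the invariant subspace for the positive roots of the eigenvalues in $\mathcal I_j$. The upper halves of the vectors in that subspace lie in the range of $\Pi$. Since the ranks agree,
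$$\|\Pi-\Pi_0\|=\|(I-\Pi)\Pi_0\|=O(\omega/\rho_j).$$
It remains to note that $\tilde v_1=e_1\otimes L^Ty_1/\|y_1\|_K+O(\omega)$. ∎

For the rest of this section we assume
$$2c_2\,\omega\le\rho_j\cos\theta_j ,\tag{3.3}$$
and we put
$$\tau_j=\frac{\sin\theta_j+c_2\omega/\rho_j}{\cos\theta_j-c_2\omega/\rho_j},\qquad\zeta_j=\frac{k\omega}{\rho_j\cos\theta_j}.$$

Let $p$ be a polynomial of degree less than $k$ without zeros in $\mathcal I_j$. Scale it to be positive on $\mathcal I_j$ with $\|\Pi p(\Omega)\tilde v_1\|=1$. Then $w=p(T)e_1$ satisfies
$$\tilde Vw=v+r,\qquad\Pi v=v,\quad\|v\|=1,\quad\Pi r=0,\quad\|w\|\ge1 .\tag{3.4}$$
By Proposition 3.1, the component $r_{\mathcal S}$ of $r$ belonging to the eigenvalues of $\Omega$ in a compact set $\mathcal S$ satisfies
$$\|r_{\mathcal S}\|\le\tau_j\max_{\mathcal S}|p|\Big/\min_{\mathcal I_j}|p| .\tag{3.5}$$

We call $p$ *admissible* if all its zeros are real and at distance at least $\rho_j\lambda_j^2/2$ from $\mathcal I_j$. The following lemma is what lowers the rounding term from $k^2\varepsilon$ to $k\varepsilon$.

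**LEMMA 3.2.** *If $p$ is admissible, then $\|v-\hat\xi\|=O(\zeta_j)$ and*
$$|v^T(\Omega-\lambda_j^2I)v|\le O(k\varepsilon+\zeta_j\omega)\lambda_j^2+O(\zeta_j)\,r^T|\Omega-\lambda_j^2I|\,r .\tag{3.6}$$

*Proof.* The first claim is trivial for $\zeta_j>1$. Otherwise, each linear factor of $p$ varies on $\mathcal I_j$ by a ratio of at most $1+4\omega/\rho_j$. So $p(x)/p(\lambda_j^2)=1+O(\zeta_j)$ there, and the claim follows from Proposition 3.1.

Write $\lambda=\lambda_j$, and let
$$f=(\Omega-\lambda^2I)D^{-1}\hat\xi=\lambda^2D^{-1}E\hat\xi+\lambda D\mathcal A^TG\hat\eta .$$
We have $\|(\Omega-\lambda^2I)v\|\le\omega\lambda^2$ and $v-D^{-1}\hat\xi=O(\zeta_j)$. Hence
$$v^T(\Omega-\lambda^2I)v=f^T\tilde Vw-f^Tr+O(\zeta_j\omega)\lambda^2 .$$
Put $s=(r^T(\Omega+\lambda^2I)r)^{1/2}$. The second expression for $f$ gives $f^Tr=O(\omega)\lambda s$. By (3.2) and (3.4), both $\lambda\|w\|$ and $\|B_kw\|$ are $O(\lambda+s)$. The vectors $\hat\xi$ and $\hat\eta$ vanish outside the leading block, so Theorem 2.4(a),(b) gives
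$$f^T\tilde Vw=\lambda^2\hat\xi^TE\mathcal Yw+\lambda\hat\eta^TG\mathcal XB_kw=O(k\varepsilon)\lambda(\lambda+s).$$
Finally, $2\omega\lambda s\le\omega\lambda^2/k+k\omega s^2$, and $s^2\le3\,r^T|\Omega-\lambda^2I|r/\rho_j$ by (3.1). ∎

We need perturbed gap ratios and deflation factors, with empty products equal to one:
$$\gamma_j=\frac{a_j-b_{j+1}}{b_{j+1}-a_n},\quad\tilde\gamma_j=\frac{a_{j-1}-b_j}{b_1-a_{j-1}},\quad\pi_{i,j}=\prod_{l<i}\frac{\sigma_l^2-a_n}{\operatorname{dist}(\sigma_l^2,\mathcal I_j)},\quad\tilde\pi_{i,j}=\prod_{l>i}\frac{b_1-\sigma_l^2}{\operatorname{dist}(\sigma_l^2,\mathcal I_j)}.$$

**THEOREM 3.3.** *Consider an $\varepsilon$-run of length $k$, a simple eigenvalue $\lambda_j^2$ satisfying (3.3), and an index $1\le i\le k$.*

*(a) Let $j<n$ and $\sigma_l^2\notin\mathcal I_j$ for $l<i$. Then*
$$\lambda_j^2-\sigma_i^2\le\Gamma+\omega\lambda_j^2,\qquad\Gamma=(\lambda_j^2-\lambda_n^2)\left(\frac{\pi_{i,j}\,\tau_j}{C_{k-i}(1+2\gamma_j)}\right)^2 .\tag{3.7}$$
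*If, moreover, $k\zeta_j$ is sufficiently small and $\sigma_l^2\ge(1+\rho_j)\lambda_j^2$ for $l<i$, then*
$$\lambda_j^2-\sigma_i^2\le(1+O(\zeta_j))\,\Gamma+O(k\varepsilon)\lambda_j^2 .\tag{3.8}$$

*(b) Let $j>1$ and $\sigma_l^2\notin\mathcal I_j$ for $l>i$. Then*
$$\sigma_i^2-\lambda_j^2\le(1+\omega)\tilde\Gamma+\omega\lambda_j^2,\qquad\tilde\Gamma=(\lambda_1^2-\lambda_j^2)\left(\frac{\tilde\pi_{i,j}\,\tau_j}{C_{i-1}(1+2\tilde\gamma_j)}\right)^2 .\tag{3.9}$$
*If, moreover, $k\zeta_j$ is sufficiently small and $\sigma_l^2\le(1-\rho_j)\lambda_j^2$ for $l>i$, then*
$$\sigma_i^2-\lambda_j^2\le(1+O(\zeta_j))\,\tilde\Gamma+O(k\varepsilon)\lambda_j^2 .\tag{3.10}$$

*Proof.* For (a), we use in (3.4) a multiple of the polynomial from [14],
$$C_{k-i}\Big(1+2\,\frac{x-b_{j+1}}{b_{j+1}-a_n}\Big)\prod_{l<i}(\sigma_l^2-x).\tag{3.11}$$
Then $w$ is orthogonal to $\psi_1,\dots,\psi_{i-1}$, and so
$$v^T(\Omega-\sigma_i^2I)v+r^T(\Omega-\sigma_i^2I)r=w^T(T-\sigma_i^2I)w\le0 .\tag{3.12}$$
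For (3.7) we may assume $\sigma_i^2<a_j$. Only eigenvalues in $\mathcal S=[a_n,\min\{b_{j+1},\sigma_i^2\}]$ contribute negatively to (3.12). Hence
$$a_j-\sigma_i^2\le(a_j-a_n)\|r_{\mathcal S}\|^2 .$$
On $\mathcal S$ we have $0\le\sigma_l^2-x\le\sigma_l^2-a_n$ for $l<i$. So (3.5) gives
$$\|r_{\mathcal S}\|\le\pi_{i,j}\tau_j/C_{k-i}(1+2\gamma_j),\tag{3.13}$$
and (3.7) follows.

Under the additional assumptions, the polynomial is admissible by (3.1), and (3.13) holds with $\mathcal S=[a_n,b_{j+1}]$. Split $r=r_-+r_+$ according to the eigenvalues below and above $\mathcal I_j$, and put $q_\pm=r_\pm^T|\Omega-\lambda_j^2I|r_\pm$. Since $\zeta_j\omega=O(k\varepsilon)$, the inequalities (3.12) and (3.6) yield
$$(\lambda_j^2-\sigma_i^2)\|w\|^2\le O(k\varepsilon)\lambda_j^2+q_--q_++O(\zeta_j)(q_-+q_+).\tag{3.14}$$
The total coefficient of $q_+$ is negative, so this term can be dropped. Also,
$$q_-\le(\lambda_j^2-a_n)\|r_-\|^2\le(1+\omega/\rho_j)(\lambda_j^2-\lambda_n^2)\|r_-\|^2 .$$
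With (3.13) and $\|w\|\ge1$, this proves (3.8).

For (b), use
$$C_{i-1}\Big(1+2\,\frac{a_{j-1}-x}{b_1-a_{j-1}}\Big)\prod_{l>i}(x-\sigma_l^2).$$
Now (3.12) holds with the inequality reversed. If $\sigma_i^2>b_j$, we get $\sigma_i^2-b_j\le(b_1-b_j)\|r_{\mathcal S}\|^2$ with $\mathcal S=[\max\{a_{j-1},\sigma_i^2\},b_1]$. Then (3.5) gives (3.9). Under the additional assumptions,
$$(\sigma_i^2-\lambda_j^2)\|w\|^2\le O(k\varepsilon)\lambda_j^2+q_+-q_-+O(\zeta_j)(q_-+q_+).\tag{3.15}$$
Here $q_-$ can be dropped, and $q_+\le(1+\omega/\rho_j)(\lambda_1^2-\lambda_j^2)\|r_+\|^2$. Applying (3.5) with $\mathcal S=[a_{j-1},b_1]$ proves (3.10). ∎

For the extreme eigenvalues, the upper bounds need no assumption on the Ritz values, and any admissible polynomial can be used. Define
$$\Delta_j=\tau_j\inf_{p\ \text{admissible}}\ \frac{\max\{|p(x)|:x\in\mathcal I_l,\ l\ne j\}}{\min\{|p(x)|:x\in\mathcal I_j\}} .$$
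The Chebyshev polynomials above give
$$\Delta_1\le\frac{\tau_1}{C_{k-1}(1+2\gamma_1)},\qquad\Delta_n\le\frac{\tau_n}{C_{k-1}(1+2\tilde\gamma_n)} .$$

**THEOREM 3.4.** *Consider an $\varepsilon$-run of length $k$. Let $j\in\{1,n\}$, let $\lambda_j$ be simple, and let $k\zeta_j=c_1k^4\varepsilon/(\rho_j\cos\theta_j)$ be sufficiently small. Put $\mathrm{err}_1=\lambda_1^2-\sigma_1^2$ and $\mathrm{err}_n=\sigma_k^2-\lambda_n^2$. Then*
$$-\omega\lambda_j^2\le\mathrm{err}_j\le(1+O(\zeta_j))(\lambda_1^2-\lambda_n^2)\Delta_j^2+O(k\varepsilon)\lambda_j^2 .\tag{3.16}$$
*If the other $k-1$ Ritz values are at distance at least $\rho_j\lambda_j^2$ from $\lambda_j^2$, then the lower bound improves to $-O(k\varepsilon)\lambda_j^2$.*

*Proof.* The lower bound is part of Proposition 3.1. For $i=1$, (3.12) holds for every $w$, and for $i=k$ its reverse does. So (3.14) and (3.15), respectively, hold for every admissible $p$. The bounds for $q_\pm$ above and (3.5) then give the upper bound.

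Under the last assumption, the polynomial whose zeros are the other $k-1$ Ritz values is admissible. The corresponding $w$ is a multiple of $\psi_1$ if $j=1$ and of $\psi_k$ if $j=n$. Thus
$$\mathrm{err}_j\|w\|^2\ge r^T|\Omega-\lambda_j^2I|r-|v^T(\Omega-\lambda_j^2I)v| ,$$
and (3.6) completes the proof. ∎

Rounding errors can produce several Ritz values near one eigenvalue. We therefore state the vector bound for a group of Ritz vectors.

**THEOREM 3.5.** *Consider the first $k$ steps of an $\varepsilon$-run of length $k+1$ and a simple eigenvalue $\lambda_j^2$ satisfying (3.3). Let $\mathcal J\subset\{1,\dots,k\}$ be such that $\delta=\min_{l\notin\mathcal J}|\lambda_j^2-\sigma_l^2|>0$. Then there is $\psi\in\operatorname{span}\{\psi_l:l\in\mathcal J\}$ such that*
$$\max\Big\{\|\xi_j-Y_k\psi\|_K,\ \frac{\|\lambda_j\eta_j-X_kB_k\psi\|_M}{\lambda_1}\Big\}\le\chi\left(\Delta_j\sqrt{1+\frac{(\alpha_k\beta_k)^2}{\delta^2}}+\frac{\omega\lambda_j^2}{\delta}+O(\zeta_j)\right).\tag{3.17}$$
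*Here $\chi=\sqrt{k+1}$, and one can take $\chi=1$ if $y_1,\dots,y_{k+1}$ are $K$-orthogonal.*

*Proof.* Apply Theorem 2.4 to the run of length $k+1$. Let $\tilde V$ consist of the first $k$ columns of $D\mathcal Y$, and let $\tilde v_{k+1}$ be the last column. Then (3.2), Proposition 3.1, and Lemma 3.2 hold as before, and
$$\Omega\tilde V=\tilde VT+\alpha_k\beta_k\tilde v_{k+1}e_k^T .$$
For an admissible $p$, take $v$ and $r$ from (3.4). Put $c=\tilde V^Tv$ and $s=\|v-\tilde Vc\|$, so that $s\le\|r\|$. Since $|\tilde v_{k+1}^Tv|\le s$,
$$\|(T-\lambda_j^2I)c\|\le\alpha_k\beta_ks+\omega\lambda_j^2 .$$
Let $\psi$ be the orthogonal projection of $c$ onto $\operatorname{span}\{\psi_l:l\in\mathcal J\}$. Then $\|\psi\|\le1$ and, as in [14],
$$\|v-\tilde V\psi\|^2=s^2+\|c-\psi\|^2\le s^2+(\alpha_k\beta_ks+\omega\lambda_j^2)^2/\delta^2 .$$
By (3.5), we can choose $p$ so that $s$ exceeds $\Delta_j$ by an arbitrarily small amount at most. Also, $v-\hat\xi=O(\zeta_j)$ and $\tilde V-\mathcal Y=O(\omega)$. Theorem 2.4(c), applied to $\psi$ with a zero appended, now bounds $\|\xi_j-Y_k\psi\|_K$.

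By (2.1),
$$\lambda_j\eta_j-X_kB_k\psi=K\big(\xi_j-Y_k\psi-[d_1,\dots,d_k]\psi\big).$$
The $M$-norm of this vector is at most $\lambda_1(\|\xi_j-Y_k\psi\|_K+\sqrt k\varepsilon)$, which gives the other bound. ∎

**REMARK 3.6.** An exact run is an $\varepsilon$-run for every $\varepsilon>0$. Letting $\varepsilon\to0$ in (3.7) with $i=j$ and in (3.9) with $j=n-k+i$ recovers the upper bounds [17, (3.4), (3.5)] for simple eigenvalues.

For $\mathcal J=\{i\}$ and $Y_k\psi_i\ne0$, (3.17) bounds $\sin\theta_K(Y_k\psi_i,\xi_j)$. Estimate $\Delta_j$ by the polynomials in the proof of Theorem 3.3, with the Ritz values replaced by the corresponding eigenvalues. The limit $\varepsilon\to0$ then gives the inequalities in [17, (3.6), (3.7)], with the tangent of the initial angle in place of the printed sine.

The tangent is needed. Take $K=I$, $M=\operatorname{diag}(3,2,1)$, $k=2$, $j=1$, and let $y_1\to(0,1,1)^T/\sqrt2$. The left side of [17, (3.6)] tends to $1$, while its right side tends to $1/3$.

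The identities between left and right angles in [17] use exact orthogonality. Our bound for left vectors does not, but it is weaker than the bound for right vectors by the factor $\lambda_1/\lambda_j$.

**REMARK 3.7.** The indices $i$ and $j$ in Theorem 3.3 are independent because spurious copies shift the numbering of the Ritz values. If $i$ is the first index with $\sigma_i^2\le b_j$, then (3.7) bounds $|\lambda_j^2-\sigma_i^2|$. Each copy of a larger eigenvalue costs one degree of the Chebyshev polynomial and one factor in $\pi_{i,j}$.

**REMARK 3.8.** For $m>k$, the matrix $B_k^TB_k$ is a leading principal submatrix of $B_m^TB_m$. By interlacing, the upper bound in (3.16) for step $k$ remains valid at every later step, however large $m$ is.

### 3.2. The linear response problem

The matrix $\mathbf H=\begin{bmatrix}0&M\\K&0\end{bmatrix}$ has eigenvalues $\pm\lambda_j$, which are approximated by $\pm\sigma_i$. For the extreme positive eigenvalues, we obtain the following counterpart of the eigenvalue bounds in [17, Theorem 3.10].

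**THEOREM 3.9.** *Under the assumptions of (3.16) for $j=n$ and $j=1$, respectively,*
$$-\omega\le\frac{\sigma_k-\lambda_n}{\lambda_n}\le(1+O(\zeta_n))\frac{\lambda_1^2-\lambda_n^2}{2\lambda_n^2}\,\Delta_n^2+O(k\varepsilon),$$
$$-\omega\le\frac{\lambda_1-\sigma_1}{\lambda_1}\le(1+O(\zeta_1))\frac{\lambda_1^2-\lambda_n^2}{\lambda_1(\lambda_1+\sigma_1)}\,\Delta_1^2+O(k\varepsilon).$$

*Proof.* The lower bounds follow from Proposition 3.1. For the upper bounds, combine (3.16) with $\sigma_k-\lambda_n\le\mathrm{err}_n/(2\lambda_n)$ and $\lambda_1-\sigma_1=\mathrm{err}_1/(\lambda_1+\sigma_1)$. ∎

## 4. Examples

Two analytic examples address the factors $\kappa$ and $k$ in the rounding term of (3.16).

**Example 1.** The conditioning of the weights matters even if the eigenvalues of $MK$ are fixed. For $0<t\le1$, let
$$K=\begin{bmatrix}1&-1\\-1&1+t\end{bmatrix},\qquad M=\frac1t\begin{bmatrix}1+t/2&1\\1&1\end{bmatrix},\qquad y_1=\frac1{\sqrt t}\begin{bmatrix}1\\1\end{bmatrix}.$$
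The eigenvalues of $MK$ are $1$ and $1/2$, and $y_1=\xi_1$. The estimate $\kappa_2\le\operatorname{trace}^2/\det$ gives $\kappa\le13/t$.

Let $\mathbf u<t/2$. Suppose that the product $(1+t)\cdot t^{-1/2}$ in $g_1=Ky_1$ has relative error $-\mathbf u$ and that all other operations are exact, as the standard model permits. For $k=1$ we get $\sigma_1=1-\mathbf u(1+t)/t$. Hence
$$\lambda_1^2-\sigma_1^2\ge\mathbf u\kappa/13,$$
whereas the error in exact arithmetic is zero.

**Example 2.** The factor $k$ cannot be lowered for $\varepsilon$-runs. Let $B(s)$ be the $n\times n$ upper bidiagonal matrix with diagonal entries $s$ and superdiagonal entries $b/s$, where $b>0$. Take $A=B(1)$, $K=I$, $M=A^TA$, $y_1=e_1$, and $k=n$. All $\lambda_j$ are simple, and $\cos\theta_n>0$. With $u_0=0$, define
$$su_j=Ay_j-(b/s)u_{j-1},\qquad(b/s)y_{j+1}=A^Tu_j-sy_j,\qquad x_j=A^{-1}u_j .$$
Then (2.1) holds with $B_n=B(s)$ and $d_j=h_j=0$.

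By induction, $y_j$ and $u_j$ lie in $\operatorname{span}\{e_1,\dots,e_j\}$, and their $j$th entries are $1$ and $1/s$. Their other entries are smooth in $s$ and vanish at $s=1$. So, as $s\to1$,
$$\|y_j\|_K=1+o(s-1),\qquad\|x_j\|_M=1/s+o(s-1).$$
Thus $s=1+\varepsilon/2$ gives an $\varepsilon$-run once $\varepsilon$ is small enough, depending on $n$ and $b$.

For $l\ge i$, the $(i,l)$ entry of $B(s)^{-1}$ is $(-b)^{l-i}s^{-2(l-i)-1}$. Hence $b^{1-n}B(s)^{-1}$ is smooth in $(1/b,s)$ near $(0,1)$ and equals $\pm s^{1-2n}e_1e_n^T$ at $1/b=0$. Its largest singular value is simple there and therefore smooth. It follows that the derivative of $\log\sigma_n(B(s))$ at $s=1$ tends to $2n-1$ as $b\to\infty$. Fix $b$ so that this derivative exceeds $n$. For small $\varepsilon$,
$$\sigma_k^2-\lambda_n^2\ge k\varepsilon\lambda_n^2 .$$
On the other hand, the admissible polynomial $\prod_{l<n}(x-\lambda_l^2)$ shows that $\Delta_n^2=o(\varepsilon)$ as $\varepsilon\to0$. So the last term of (3.16) is optimal for $\varepsilon$-runs, up to its absolute constant.

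## 5. Conclusions

For a simple eigenvalue satisfying (3.3), the Ritz value bounds of wGKL survive complete loss of orthogonality. The price is a perturbation of the gaps and the initial angle, a shift of index for spurious copies, and a term $O(k^2\varepsilon)$ relative to that eigenvalue. Under the stronger assumptions in Theorems 3.3 and 3.4, this term is $O(k\varepsilon)$. The weighted norms enter only through the factor $\max\{\kappa_2(K),\kappa_2(M)\}$ in $\varepsilon$, and Example 1 shows that this factor is needed in the standard model. This answers the stability question of [17] as far as these bounds are concerned.

The two examples treat $\kappa$ and $k$ separately, and they concern error models rather than a particular rounding mode. We do not know whether the factor $k^2$ in Theorem 2.4 or the powers of $k$ in the smallness assumptions can be reduced.
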